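\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\med}{med}

\title{\bfseries Excess-of-loss reinsurance is optimal up to one claim\\ under the exact variance principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study dynamic reinsurance in a risk model driven by an observable stochastic factor. The premium is fixed at inception by applying the mean-variance principle exactly to the total ceded loss, in place of the usual claim-by-claim approximation. The insurer has exponential utility and commits to her strategy, and the total claim amount has finite variance. We characterize the best of all dynamic per-claim treaties and construct an excess-of-loss strategy whose total recovery differs from the optimal one by at most the largest claim. If claims, accumulated to maturity, are bounded by $\bar z$, this strategy loses at most $(\theta+\eta/2)\bar z^2$ in certainty equivalent, however many claims occur. Here $\theta$ is the variance loading and $\eta$ the risk aversion. For deterministic income and the pure variance principle the strategy is explicit. In that case, under regularity conditions, we consider portfolios with about $n$ claims of size $1/n$ and show that its loss has the best order attainable by excess-of-loss strategies: $n^{-2}$ under a third moment bound and $n^{1-\kappa}$ for power tails of index $2<\kappa<3$. In the same setting, if the factor is non-degenerate, treaties that react only to time and to the current factor value incur a loss that does not vanish.
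\end{abstract}

\noindent\textbf{\textit{Keywords:}} optimal reinsurance, excess-of-loss reinsurance, variance premium principle, stochastic factor model, dynamic programming.\\
\textbf{\textit{JEL Classification codes:}} G22, C61.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60G55.

\section{Introduction}

This paper asks how much an insurer gives up by using only excess-of-loss reinsurance, when she can move the retention level over time. The usual answer depends on the premium principle. Excess-of-loss cover is optimal under the expected value principle, see \cite{Arrow} for one period and \cite{LLY17} for continuous time. Once the variance is loaded, it is better to share large claims with the reinsurer, see \cite{DG,GC} and, for dynamic models, \cite{HT,LLY20}.

These dynamic models price reinsurance locally: the insurer pays a rate that depends only on the treaty currently in force and on the current state. Brachetta and Ceci \cite{BC} solved the excess-of-loss problem in this form when a stochastic factor drives both the frequency and the size of claims. Their optimal retention is a function of time and of the current factor value. In their Appendix B they point out that the local rate does not reproduce the variance principle, since the variance of the ceded loss contains a term due to the factor. They drop this term and accept an approximation error, whose size is left open.

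Our goal is to treat the problem without this approximation. The reinsurer charges
\[
\Pi(C)=(1+\rho)\E[C]+\theta\var[C],\qquad \rho,\theta\ge0,
\]
where $C$ is the total loss ceded under the insurer's strategy. The premium is fixed at inception and the insurer commits to the strategy. She has exponential utility with risk aversion $\eta$, a random income and a constant interest rate of either sign. The total claim amount has finite variance. The exact premium is not additive over time, and this changes the answer in three ways.

\begin{enumerate}
\item \emph{Restricting to excess-of-loss cover costs only as much as one claim.} The best of all dynamic per-claim treaties follows a moving aggregate treaty. We construct an excess-of-loss strategy whose total recovery exceeds the optimal one by at most the largest claim. If accumulated claims are bounded by $\bar z$, it loses at most $(\theta+\eta/2)\bar z^2$ in certainty equivalent (Theorem~\ref{thm:main}, which also gives a bound for unbounded claims). The bound does not involve the intensity, the factor dynamics or the income. Under the local variance premium the corresponding loss is proportional to the expected number of claims (Remark~\ref{rem:local}).
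\item \emph{The sharp order of the loss.} Let the income be deterministic and $\rho=0<\theta$. Then the strategy is explicit, and it reacts to past claims and not to the factor (Proposition~\ref{prop:vp}). Under Assumption~\ref{ass:large}, with about $n$ claims of size $1/n$, its loss is of order $n^{-2}$ under a third moment bound, $n^{-2}\log n$ for power tails of index $3$, and $n^{1-\kappa}$ for index $2<\kappa<3$. No excess-of-loss strategy achieves a better order (Theorem~\ref{thm:rates}).
\item \emph{The error of the local approximation persists.} In the setting of the previous item, with a non-degenerate factor, every treaty that depends only on time and on the current factor value loses an amount bounded away from zero (Proposition~\ref{prop:feedback}). This covers the strategies of \cite{BC}, evaluated at the exact premium, and the model of their numerical section.
\end{enumerate}

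The first result follows from an inequality for general convex costs (Theorem~\ref{thm:ver}), which also applies to risk sharing between two expected utility maximizers. Staying within one claim of a given treaty is easy, as in sum-up rounding for integer control \cite{SBD}, but this alone gives a loss of first order in the claim size. To get a second-order loss we round every indemnity in the same direction. Later optimal decisions absorb these errors, and what remains of them telescopes.

Several ingredients have precedents. For deterministic income, the optimal aggregate treaty is the static one of Deprez and Gerber \cite{DG} and Guerra and Centeno \cite{GC}. Fixed per-claim treaties are studied in \cite{CG} and, for clustered claims, in \cite{BDS}. Acciaio, Garcia Flores, Marini and Pammer \cite{AGMP} optimize over general dynamic treaties under constraints on the terminal law. They assume independent increments, include the compensator of the ceded loss in the premium, and do not restrict the form of the treaty. Our optimal rule resembles the capacitated base-stock policies of \cite{FZ}, and splitting a loss into one-step regrets is standard, see \cite{VB}. We are not aware of an earlier bound on the cost of the excess-of-loss restriction that is uniform in the number of claims.

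Two limits of the results should be stated. For $\theta>0$ we do not identify the exact optimizer within the excess-of-loss class, only a strategy with the guarantees above. Also, when a contract really is priced by a local rate, the results of \cite{BC} apply and ours do not.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:dp} gives the dynamic programming equation, and Section~\ref{sec:strategy} derives the optimal treaty and the excess-of-loss strategy. Section~\ref{sec:ver} contains the verification argument and the main theorem. Section~\ref{sec:large} deals with large portfolios. Two longer proofs are in the appendices.

\section{Model formulation}\label{sec:model}

Fix a horizon $T>0$. The factor $Y$ is a continuous real Markov process with deterministic initial value, for instance the diffusion of \cite{BC}. Given $Y$, the claim counting process $\{N_t\}_{t\le T}$ is Poisson with intensity $\lambda(t,Y_t)>0$, which is integrable on $[0,T]$. We write $N=N_T$, denote the arrival times by $T_k$, and set $T_0=0$ and $T_k=\infty$ for $k>N$. The claim sizes are
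\[
Z_k=F^{-1}(U_k,Y_{T_k}),\qquad k\le N.
\]
Here $F(\cdot,y)$ is a distribution function on $(0,\infty)$, measurable in $y$, and the $U_k$ are independent uniform variables, independent of the factor and of the arrivals. The insurer observes the factor and the claims. The claims then have dual predictable projection $\lambda(t,Y_t)\,dF(z,Y_t)\,dt$, as in \cite{BC}.

All amounts are accumulated to time $T$ at the rate $r\in\mathbb R$. We put $z_k=e^{r(T-T_k)}Z_k$ for $k\le N$, $z_k=0$ for $k>N$, and
\[
S_k=\sum_{j\le k}z_j,\qquad S=S_N,\qquad M=\max_k z_k,\qquad B=\int_0^Te^{r(T-t)}c(t,Y_t)\,dt,
\]
where $c\ge0$ is the insurer's premium income rate. Throughout we assume
\begin{equation}\label{eq:moment}
B<\infty\ \text{ a.s.},\qquad \E[S^2]<\infty .
\end{equation}

Let $\mathcal G=\sigma(Y_t,N_t:t\le T)$ and $\mathcal G_k=\sigma(Y_{t\wedge T_k},N_{t\wedge T_k}:t\le T)$. The information just before and just after the $k$-th claim size is seen is
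\[
\mathcal H_k^-=\mathcal G_k\vee\sigma(z_1,\dots,z_{k-1}),\qquad \mathcal H_k=\mathcal G_k\vee\sigma(z_1,\dots,z_k).
\]
We write $\E_k=\E[\,\cdot\mid\mathcal H_k]$. Random functions are integrated against regular conditional distributions, so $\mathcal H_k$-measurable arguments may be substituted in $\E_k$.

\begin{Remark}\label{rem:indep}
Two facts will be used repeatedly. On $\{N<k\}\in\mathcal G_k$ the whole history is known, so $\E_k$ leaves any function of the factor and the claims unchanged there. Next, if $\xi$ is measurable with respect to $\mathcal G\vee\sigma(U_j:j>k)$, then $\E_k[\xi]$ is $\mathcal G_k$-measurable. This holds because $(U_1,\dots,U_k)$ is independent of that $\sigma$-algebra.
\end{Remark}

\begin{Definition}
A \emph{treaty} is a sequence of $\mathcal H_k$-measurable indemnities $I_k\in[0,z_k]$. We write $C_k=\sum_{j\le k}I_j$ and $C=C_N$, and denote by $\mathcal T$ the set of all such totals $C$. An \emph{excess-of-loss strategy} is a treaty with $I_k=(z_k-d_k)^+$, where $d_k\in[0,\infty]$ is $\mathcal H_k^-$-measurable. The corresponding subset of $\mathcal T$ is $\mathcal T_{XL}$.
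\end{Definition}

Excess-of-loss strategies are the predictable retention processes $\alpha$ of \cite{BC}, through $d_k=e^{r(T-T_k)}\alpha_{T_k}$, with the value $\infty$ allowed. To recover $\alpha_t$ on $(T_{k-1},T_k]$, write $d_k$ as a function of the history and replace $T_k$ by $t$.

The reinsurance premium, valued at time $T$, is the deterministic amount
\begin{equation}\label{eq:premium}
\Pi(C)=(1+\rho)\E[C]+\theta\var[C],\qquad\rho,\theta\ge0 .
\end{equation}
For $\rho=r=0$ this is the requirement (B.1) of \cite{BC} at time $T$. With initial capital $R_0$, the terminal wealth is $X=R_0e^{rT}+B-(S-C)-\Pi(C)$. The insurer maximizes $\E[1-e^{-\eta X}]$, where $\eta>0$. Her certainty equivalent is $R_0e^{rT}-J(C)$, where
\begin{equation}\label{eq:J}
J(C)=\frac1\eta\log\E\big[e^{\eta(S-C-B)}\big]+\Pi(C).
\end{equation}
This functional is convex, bounded below, and finite at $C=S$. We compare its infima over $\mathcal T_{XL}$ and over $\mathcal T$.

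\section{Dynamic programming formulation}\label{sec:dp}

We first consider expected convex costs. Problem \eqref{eq:J} is reduced to this case in Section~\ref{sec:ver}. Let $a(x)$ be the marginal cost of retaining when the total retained loss is $x$. Let $g(u)$ be the marginal cost of ceding when the total ceded loss is $u$.

\begin{assumption}\label{ass:cost}
The functions $a,g:[0,\infty)\to(0,\infty)$ are random and $\mathcal G$-measurable. There is a constant $\beta\ge0$ such that
\[
a(x)\le a(x+\delta)\le e^{\beta\delta}a(x),\qquad g(u)\le g(u+\delta)\le e^{\beta\delta}g(u)\qquad\forall x,u,\delta\ge0 .
\]
Moreover $\E[a(0)]<\infty$ and $\E[(1+S)g(S)]<\infty$.
\end{assumption}

The cost of ceding the total amount $u\in[0,S]$ is
\begin{equation}\label{eq:ell}
\ell(u)=\int_0^{S-u}a(x)\,dx+\int_0^ug(x)\,dx .
\end{equation}
It is nonnegative and convex, with $\ell'(u)=g(u)-a(S-u)$.

\begin{Example}
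Let the insurer and the reinsurer have concave utilities $\mathsf u_1,\mathsf u_2$ with bounded absolute risk aversion. Let $W_1,W_2$ be their $\mathcal G$-measurable endowments, net of the premium. Take $a(x)=\mathsf u_1'(W_1-x)$ and $g(u)=\nu\,\mathsf u_2'(W_2-u)$ with $\nu>0$. Subject to the integrability conditions above, minimizing $\E[\ell(C)]$ is the problem of Pareto-optimal risk sharing with weight $\nu$.
\end{Example}

We work with the derivative of the value function. Let $p_k(x,u)$ stand for the marginal cost of moving one unit from the retained total $x$ to the ceded total $u$ after the $k$-th claim. A new claim should be split so as to bring this quantity as close to zero as possible. With $\med$ denoting the median, this leads to
\begin{equation}\label{eq:dp}
\left\{
\begin{aligned}
p_{k-1}(x,u)&=\E_{k-1}\big[\med\{p_k(x+z_k,u),\,0,\,p_k(x,u+z_k)\}\big],&&k\ge1,\\
p_k(x,u)&=g(u)-a(x)\quad\text{on }\{N<k\}.
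\end{aligned}\right.
\end{equation}

\begin{Proposition}\label{prop:p}
Under Assumption~\ref{ass:cost}, equation \eqref{eq:dp} has a solution such that each $p_k$ is $\mathcal G_k$-measurable, continuous on $[0,\infty)^2$, nonincreasing in $x$, nondecreasing in $u$, and
\begin{equation}\label{eq:pbound}
-\E_k[a(x)]\le p_k(x,u)\le\E_k[g(u)].
\end{equation}
If $g$ does not depend on $u$, neither does $p_k$.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

It is essential that $p_k$ is $\mathcal G_k$-measurable: the function is known before the size of the $k$-th claim is seen.

\section{Optimal reinsurance strategy}\label{sec:strategy}

Assumption~\ref{ass:cost} is in force in this section. Define the \emph{moving aggregate treaty}
\begin{equation}\label{eq:fk}
f_k(s)=\min\{u\in[0,s]:p_k(s-u,u)\ge0\},\qquad s\ge0,
\end{equation}
with $f_k(s)=s$ if the set is empty.

\begin{Lemma}\label{lem:f}
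The function $f_k$ is $\mathcal G_k$-measurable, nondecreasing and $1$-Lipschitz.
\end{Lemma}
\begin{proof}
For $u<s$ we have $\{f_k(s)\le u\}=\{p_k(s-u,u)\ge0\}$, which gives measurability. Let $s<s'$. If $u<f_k(s)$, then $p_k(s'-u,u)\le p_k(s-u,u)<0$. Hence $f_k(s')\ge f_k(s)$. If $u=f_k(s)<s$, then $p_k(s-u,u+s'-s)\ge0$, so $f_k(s')\le u+s'-s$. The last inequality is trivial when $u=s$.
\end{proof}

Put $\gamma_k=f_k(S_k)$ and $\pi_k(u)=p_k(S_k-u,u)$ for $u\in[0,S_k]$. The function $\pi_k$ is continuous and nondecreasing, and
\begin{equation}\label{eq:zero}
0<\gamma_k<S_k\quad\Longrightarrow\quad\pi_k(\gamma_k)=0 .
\end{equation}
For $u\in[0,S_{k-1}]$ let
\[
\Phi_k(u)=\med\{u,\ \gamma_k,\ u+z_k\}.
\]
This is the ceded total closest to the target $\gamma_k$ that can be reached from $u$ with the $k$-th claim. There are three cases:
\begin{itemize}
\item if $\pi_k(u)\ge0$, then $\Phi_k(u)=u$;
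\item if $\pi_k(u+z_k)<0$, then $\Phi_k(u)=u+z_k$;
\item otherwise $\Phi_k(u)=\gamma_k$ and $\pi_k(\gamma_k)=0$.
\end{itemize}
Hence $\pi_k(\Phi_k(u))=\med\{\pi_k(u),0,\pi_k(u+z_k)\}$, and \eqref{eq:dp} gives
\begin{equation}\label{eq:mart}
\pi_{k-1}(u)=\E_{k-1}[\pi_k(\Phi_k(u))].
\end{equation}

For $u\in[0,S_k]$, the \emph{path from $(k,u)$} is $u_k=u$, $u_j=\Phi_j(u_{j-1})$ for $j>k$. It is constant for $j\ge N$, and we denote its final value by $\Xi_k(u)$. The maps $\Phi_j$ and $\Xi_k$ are nondecreasing and piecewise linear, with slopes $0$ and $1$. Along a path, both $u_j$ and $S_j-u_j$ are nondecreasing.

\begin{Lemma}\label{lem:flow}
Let $u\in[0,S_k]$ be $\mathcal H_k$-measurable. On each event $\{S_k\le K\}$, the variables $g(\Xi_k(u))$ and $a(S-\Xi_k(u))$ are integrable, and
\[
\pi_j(u_j)=\E_j[\ell'(\Xi_k(u))],\qquad j\ge k .
\]
\end{Lemma}
\begin{proof}
We work on $\{S_k\le K\}$. Clearly $g(\Xi_k(u))\le g(S)$. Let $Q_j=\E_j[g(S)]-\pi_j(u_j)$. By \eqref{eq:pbound},
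\begin{equation}\label{eq:Q}
0\le Q_j\le\E_j[g(S)+a(S_j-u_j)].
\end{equation}
So $Q_k$ is integrable, and by \eqref{eq:mart} the sequence $(Q_j)_{j\ge k}$ is a nonnegative martingale. For $j>N$ it equals $g(S)-\ell'(\Xi_k(u))$, which is at least $a(S-\Xi_k(u))$. By Fatou's lemma, this last variable is integrable. It dominates every $a(S_j-u_j)$, so \eqref{eq:Q} shows that $(Q_j)$ is uniformly integrable. It is therefore closed by its limit.
\end{proof}

\begin{Proposition}\label{prop:opt}
The treaty
\begin{equation}\label{eq:Cstar}
C_0^*=0,\qquad C_k^*=\med\{C_{k-1}^*,\ f_k(S_k),\ C_{k-1}^*+z_k\}
\end{equation}
minimizes $\E[\ell(C)]$ over $\mathcal T$, and $\E[\ell(C^*)]<\infty$.
\end{Proposition}
\begin{proof}
We have $C^*=\Xi_0(0)$. Put $g^*=g(C^*)$ and $a^*=a(S-C^*)$. By Lemma~\ref{lem:flow}, $\pi_k(C_k^*)=\E_k[g^*-a^*]$. By the three cases above, $I_k^*=0$ when this quantity is positive and $I_k^*=z_k$ when it is negative. Thus $I_k^*$ minimizes $I\,\E_k[g^*]+(z_k-I)\E_k[a^*]$ over $I\in[0,z_k]$. Taking expectations and summing these nonnegative terms over $k$, we get
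\[
\E[g^*C^*+a^*(S-C^*)]\le\E[g^*C+a^*(S-C)]\qquad\forall C\in\mathcal T .
\]
The choice $C=S$ shows that the left side is finite, and it dominates $\E[\ell(C^*)]$. The claim now follows from $\ell(C)-\ell(C^*)\ge(g^*-a^*)(C-C^*)$.
\end{proof}

In general the optimal treaty shares the part of a claim above a deductible. Our excess-of-loss strategy keeps the deductible that is optimal in the current state and cedes everything above it. Set $\hat C_0=0$ and
\begin{equation}\label{eq:XL}
d_k=\sup\{z\ge0:f_k(S_{k-1}+z)\le\hat C_{k-1}\},\qquad \hat C_k=\hat C_{k-1}+(z_k-d_k)^+,
\end{equation}
with $\sup\emptyset=0$. By Lemma~\ref{lem:f}, $d_k$ is $\mathcal H_k^-$-measurable. Hence $\hat C\in\mathcal T_{XL}$.

\begin{Proposition}\label{prop:track}
For every $k\ge1$ the following hold.
\begin{enumerate}
\item[(i)] $\Phi_k(\hat C_{k-1})\le\hat C_k$. If the inequality is strict, then $\Phi_k(\hat C_{k-1})=\gamma_k>\hat C_{k-1}$ and $\pi_k(\gamma_k)=0$.
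\item[(ii)] $C_k^*\le\Phi_k(\hat C_{k-1})\le\hat C_k\le C_k^*+M$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) The case $z_k=0$ is trivial. If $0<z_k\le d_k$, then $\gamma_k\le\hat C_{k-1}$ and both sides equal $\hat C_{k-1}$. Let $z_k>d_k$. Then $\gamma_k>\hat C_{k-1}$, so $\Phi_k(\hat C_{k-1})=\gamma_k\wedge(\hat C_{k-1}+z_k)$. If $d_k=0$, we have $\hat C_k=\hat C_{k-1}+z_k$. If $d_k>0$, Lemma~\ref{lem:f} gives
\[
\gamma_k\le f_k(S_{k-1}+d_k)+z_k-d_k\le\hat C_k .
\]
In both cases the inequality follows. If it is strict, then $\hat C_{k-1}<\gamma_k<\hat C_k\le S_k$, and \eqref{eq:zero} applies.

(ii) The first two inequalities follow by induction from (i) and the monotonicity of $\Phi_k$. Let $D_k=\hat C_k-C_k^*$. If equality holds in (i), then $D_k\le D_{k-1}$, because $\Phi_k$ is $1$-Lipschitz. Otherwise $\gamma_k>\hat C_{k-1}\ge C_{k-1}^*$, so $C_k^*=\gamma_k\wedge(C_{k-1}^*+z_k)$ and
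\[
D_k=\max\{\hat C_k-\gamma_k,\ \hat C_k-z_k-C_{k-1}^*\}\le\max\{z_k,D_{k-1}\}.\qedhere
\]
\end{proof}

\section{Verification Theorem}\label{sec:ver}

\begin{Theorem}[Verification Theorem]\label{thm:ver}
Under Assumption~\ref{ass:cost}, the excess-of-loss strategy \eqref{eq:XL} satisfies
\begin{equation}\label{eq:ver}
\E[\ell(\hat C)]-\min_{C\in\mathcal T}\E[\ell(C)]\le\E\int_0^M\Big[\ell'\big(\hat C\wedge(C^*+v)\big)-\ell'(C^*)\Big]\,dv .
\end{equation}
In particular, if $\ell'$ is Lipschitz with a deterministic constant $L$, the left side is at most $\frac L2\E[M^2]$.
\end{Theorem}
\begin{proof}
\emph{Step 1: decomposition.} Let $\xi_k=\Xi_k(\hat C_k)$. This is the total ceded by following \eqref{eq:XL} for $k$ claims and the optimal rule afterwards. We have $\xi_0=C^*$, $\xi_k=\hat C$ for $k\ge N$, and
\[
\xi_{k-1}=\Xi_k(\Phi_k(\hat C_{k-1}))\le\xi_k
\]
by Proposition~\ref{prop:track}. Let $O_k=[\Phi_k(\hat C_{k-1}),\hat C_k)$, and let $\Xi_k'$ be the right derivative of $\Xi_k$. A change of variables gives
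\begin{equation}\label{eq:decomp}
\ell(\hat C)-\ell(C^*)=\sum_k\int_{O_k}\ell'(\Xi_k(u))\,\Xi_k'(u)\,du .
\end{equation}
The same sum with $|\ell'|$ in place of $\ell'$ equals $\int_{C^*}^{\hat C}|\ell'(u)|\,du\le Sg(S)+\ell(C^*)$. This is integrable, so Fubini's theorem applies to \eqref{eq:decomp}.

\emph{Step 2: removal of the first-order term.} Fix $k$ and $u\ge0$, and work on the event $\{u\in O_k\}\in\mathcal H_k$. Conditional expectations are defined by restriction to the events $\{S_k\le K\}$, as in Lemma~\ref{lem:flow}. Along the path from $(k,u)$ define the stopping time
\[
\sigma=\inf\{j>k:u_{j-1}<\gamma_j\le u_{j-1}+z_j\}.
\]
The condition in braces says exactly that the right derivative of $\Phi_j$ at $u_{j-1}$ is zero. Hence $\Xi_k'(u)=\ind_{\{\sigma=\infty\}}$.

On $\{\sigma=j\}$ we have $u_j=\gamma_j>0$ and $S_j-u_j\ge S_k-u>0$. So $\pi_j(u_j)=0$ there, by \eqref{eq:zero}. Lemma~\ref{lem:flow} then gives $\E_k[\ell'(\Xi_k(u))\ind_{\{\sigma=j\}}]=0$ for each $j>k$.

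Since $O_k$ is not empty, Proposition~\ref{prop:track}(i) and Lemma~\ref{lem:flow} also give $\E_k[\ell'(\xi_{k-1})]=\pi_k(\gamma_k)=0$. Therefore
\[
\E_k[\ell'(\Xi_k(u))\,\Xi_k'(u)]=\E_k[\ell'(\Xi_k(u))]=\E_k[\ell'(\Xi_k(u))-\ell'(\xi_{k-1})].
\]
The last integrand is nonnegative. From \eqref{eq:decomp} and Tonelli's theorem we obtain
\begin{equation}\label{eq:regret}
\E[\ell(\hat C)-\ell(C^*)]=\E\sum_k\int_{O_k}\big[\ell'(\Xi_k(u))-\ell'(\xi_{k-1})\big]\,du .
\end{equation}

\emph{Step 3: a pathwise bound.} By Proposition~\ref{prop:track}(ii), each $u\in O_k$ can be written as $u=C_k^*+v$ with $0\le v<M$. The map $\Xi_k$ is nondecreasing and $1$-Lipschitz, and $\Xi_k(C_k^*)=C^*$. Hence
\[
\xi_{k-1}\le\Xi_k(u)\le\xi_k\wedge(C^*+v).
\]
The integrand in \eqref{eq:regret} is therefore at most
\[
\ell'\big(\xi_k\wedge(C^*+v)\big)-\ell'\big(\xi_{k-1}\wedge(C^*+v)\big).
\]
This expression is nonnegative for every $v\ge0$, so we may extend the integral to all $v\in[0,M]$. The sum over $k$ then telescopes, and we get \eqref{eq:ver}.
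\end{proof}

\begin{Remark}
The proof uses neither the Markov property nor the Poisson structure. Theorem~\ref{thm:ver} holds for any arrival process with finitely many claims, provided the $U_k$ are independent of $\mathcal G$. This independence cannot be dropped. Suppose there is one claim, equal to $1$ or $2$ with equal probability, and that $\ell'\equiv-1$ in the first case and $\ell'\equiv1$ in the second. Then $L=0$, but every retention loses at least $1/2$ against the treaty that cedes only the small claim.
\end{Remark}

We now return to the insurer's problem.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:moment}, and let $\eta>0$ and $\rho,\theta\ge0$. The functional $J$ has a unique minimizer $C^*$ over $\mathcal T$. Put
\[
A=\E\big[e^{\eta(S-C^*-B)}\big],\qquad w=A^{-1}e^{\eta(S-C^*-B)},\qquad m=\E[C^*].
\]
Then $C^*$ is given by \eqref{eq:Cstar} for the marginal costs
\begin{equation}\label{eq:ag}
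a(x)=2\theta m+A^{-1}e^{\eta(x-B)},\qquad g(u)=1+\rho+2\theta u .
\end{equation}
The associated excess-of-loss strategy \eqref{eq:XL} satisfies $C^*\le\hat C\le C^*+M$ and
\begin{equation}\label{eq:main}
J(\hat C)-J(C^*)\le\theta\,\E[M^2]+\E\Big[w\min\Big\{\frac\eta2M^2,\,M\Big\}\Big].
\end{equation}
In particular, if $z_k\le\bar z$ for all $k$, then
\[
\inf_{\mathcal T_{XL}}J-\min_{\mathcal T}J\le J(\hat C)-J(C^*)\le\Big(\theta+\frac\eta2\Big)\bar z^2 .
\]
\end{Theorem}
\begin{proof}
\emph{Existence and uniqueness.} Treaties form a bounded, closed and convex set for the Hilbert norm $(\sum_k2^{-k}\E[I_k^2])^{1/2}$. By weak compactness and Mazur's lemma, some convex combinations of a minimizing sequence converge in this norm. They are still minimizing. Along a subsequence every $I_k$ converges a.s. So the totals converge a.s. and, being dominated by $S$, in $L^2$. By Fatou's lemma the limit is a minimizer.

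By the equality case of H\"older's inequality, two minimizers differ by a constant. The constant is zero, because both vanish on $\{N=0\}$, which has positive probability.

\emph{Reduction to a convex cost.} Define
\[
\tilde J(C)=\frac{\log A-1}{\eta}+\E\Big[\frac{e^{\eta(S-C-B)}}{\eta A}+(1+\rho)C+\theta(C-m)^2\Big].
\]
We have $\log y\le\log A+y/A-1$ and $\var[C]\le\E[(C-m)^2]$. Hence $J\le\tilde J$, with equality at $C^*$. It follows that $C^*$ minimizes $\tilde J$ and that
\[
J(C)-J(C^*)\le\tilde J(C)-\tilde J(C^*)\qquad\forall C\in\mathcal T.
\]
The functions \eqref{eq:ag} satisfy Assumption~\ref{ass:cost} with $\beta=\max\{\eta,2\theta\}$. For them, $\tilde J(C)$ differs from $\E[\ell(C)]$ by a finite constant. Since $\ell$ is strictly convex, $C^*$ coincides with the minimizer of Proposition~\ref{prop:opt}.

\emph{The bounds.} The pathwise bound is Proposition~\ref{prop:track}(ii). The integrand in \eqref{eq:ver} is at most
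\[
2\theta v+w(1-e^{-\eta v})\le2\theta v+w\min\{\eta v,1\}.
\]
Integration over $[0,M]$ gives \eqref{eq:main}. The last assertion follows from $\E[w]=1$.
\end{proof}

\begin{Remark}
If $B\le\bar B$ for a constant $\bar B$, then
\[
w\le e^{\eta\bar B}\Big(1+\rho+2\theta\sup_k\E_k[S]\Big).
\]
By Doob's inequality, the right side of \eqref{eq:main} is then finite, also for heavy-tailed claims. To prove the bound, suppose $I_k^*<z_k$. Then $\pi_k(C_k^*)\ge0$, so
\[
A^{-1}e^{\eta(S_k-C_k^*-\bar B)}\le\E_k[w]\le1+\rho+2\theta\E_k[S].
\]
These inequalities also hold for $k=0$. Apply them to the last claim of which something is retained, or to $k=0$ if there is none.
\end{Remark}

\begin{Remark}\label{rem:local}
For comparison, take the Cram\'er-Lundberg model with $r=0$, a bounded non-degenerate claim size $Z$, and the local variance premium with $\theta>0$. There the problem reduces to minimizing
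\[
\lambda T\,\E\big[(e^{\eta(Z-I)}-1)/\eta+I+\theta I^2\big]
\]
over indemnities $I=I(Z)$. The minimizer solves $e^{\eta(Z-I)}=1+2\theta I$, and no retention reproduces it at two different claim sizes. The loss from excess-of-loss cover is thus a positive multiple of $\lambda T$. Under the exact premium, Theorem~\ref{thm:main} bounds it uniformly in $\lambda T$.
\end{Remark}

\subsection{Expected value principle}

\begin{Proposition}
If $\theta=0$, then $\hat C=C^*$. The optimal retention is
\[
d_k=\big(L_k-(S_{k-1}-\hat C_{k-1})\big)^+,
\]
where $L_k\in[0,\infty]$ is $\mathcal G_k$-measurable.
\end{Proposition}
\begin{proof}
Here $g$ is constant, so $p_k$ depends only on $x$. Let $L_k=\sup\{x\ge0:p_k(x)\ge0\}$, with $\sup\emptyset=0$. Then $f_k(s)=(s-L_k)^+$. Substituting in \eqref{eq:XL} gives the stated retention and $\hat C_k=\Phi_k(\hat C_{k-1})$.
\end{proof}

So the optimal contract is a stop-loss whose priority moves with the factor and the arrivals, and it is implemented claim by claim. If $B$ is deterministic and $\rho>0$, it is Arrow's contract $(S-L)^+$, with $e^{\eta L}=(1+\rho)\E[e^{\eta(S\wedge L)}]$. This retention depends on the claim size distribution. The retention under the local expected value premium does not, a feature which the authors of \cite{BC} found unrealistic.

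\subsection{Variance premium principle}

Let $\rho=0<\theta$, and let $B$ be deterministic. For $b>0$, define $f_b$ on $[0,\infty)$ by
\[
s=f_b(s)+\frac1\eta\log\Big(1+\frac{f_b(s)}b\Big).
\]
The value $f_b(s)\le s$ is continuous and nondecreasing in $b$, and it tends to $0$ as $b\downarrow0$. So there is a unique $b$ such that
\begin{equation}\label{eq:b}
b+\E[f_b(S)]=\frac1{2\theta}.
\end{equation}
We write $f$ for the corresponding $f_b$. This is the static treaty of \cite{DG,GC}. It is strictly convex, with
\begin{equation}\label{eq:slope}
f'=\frac{\eta(b+f)}{1+\eta(b+f)}\in[\varepsilon,1),\qquad\varepsilon=\frac{\eta b}{1+\eta b}.
\end{equation}

\begin{Proposition}\label{prop:vp}
Let $\rho=0<\theta$ and let $B$ be deterministic. Then $C^*=f(S)$, and
\begin{equation}\label{eq:lower}
J(C)-J(C^*)\ge\theta\var[C-C^*]\qquad\forall C\in\mathcal T .
\end{equation}
Let $\hat C$ be the excess-of-loss strategy with retentions
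\begin{equation}\label{eq:explicit}
d_k=\frac1\eta\log\Big(1+\frac{\hat C_{k-1}}b\Big)-\big(S_{k-1}-\hat C_{k-1}\big),
\end{equation}
which is \eqref{eq:XL} with $f$ in place of $f_k$. Then $D=\hat C-C^*$ satisfies
\begin{gather}
0\le D\le\max_k\big(z_k-\varepsilon(S-S_k)\big)^+,\label{eq:Dbound}\\
J(\hat C)-J(C^*)\le\E\Big[\theta D^2+(1+2\theta S)\min\Big\{\frac\eta2D^2,\,D\Big\}\Big].\label{eq:upper}
\end{gather}
\end{Proposition}
\begin{proof}
The indemnities $f(S_k)-f(S_{k-1})$ show that $f(S)\in\mathcal T$. By \eqref{eq:b},
\[
w:=\frac{e^{\eta(S-f(S))}}{\E[e^{\eta(S-f(S))}]}=2\theta\big(b+f(S)\big)=1+2\theta\big(f(S)-\E[f(S)]\big)\le1+2\theta S .
\]
For $C\in\mathcal T$ and $D=C-f(S)$, expanding the variance gives
\begin{equation}\label{eq:identity}
J(C)-J(f(S))=\frac1\eta\log\E[we^{-\eta D}]+\E[wD]+\theta\var[D].
\end{equation}
By Jensen's inequality the first two terms have a nonnegative sum. This proves $C^*=f(S)$ and \eqref{eq:lower}.

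Now let $D_k=\hat C_k-f(S_k)$, and suppose inductively that $D_{k-1}\ge0$. Then $d_k=f^{-1}(\hat C_{k-1})-S_{k-1}\ge0$. If $z_k\le d_k$, then $0\le D_k\le D_{k-1}-\varepsilon z_k$. If $z_k>d_k$, then
\[
D_k=z_k-d_k-\big[f(S_k)-f(S_{k-1}+d_k)\big]\in[0,z_k].
\]
Starting from the last claim that exceeds its retention, we obtain \eqref{eq:Dbound}. Finally, \eqref{eq:upper} follows from \eqref{eq:identity}, from $\log y\le y-1$, and from $e^{-y}-1+y\le\min\{y^2/2,y\}$ for $y\ge0$.
\end{proof}

In continuous time the retention is $\alpha_t=e^{-r(T-t)}d_{N_{t-}+1}$. The factor, the intensity and the claim size distribution enter it only through the number $b$. For conditionally exponential claims with rate $\zeta(y)$, the local premium leads instead to
\[
\alpha_t=e^{-r(T-t)}\,\eta^{-1}\log\big(1+2\theta/\zeta(Y_t)\big),
\]
see \cite{BC}. That rule follows the factor and ignores past claims.

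\section{Large portfolios}\label{sec:large}

Throughout this section $\rho=0<\theta$ and the income is deterministic. In the $n$-th model the intensity is $n\lambda(t,Y_t)$ and the claim sizes are $Z_k/n$, while $\eta$ and $\theta$ stay fixed. We suppress $n$ in the notation for $S$, $z_k$, $J$, $b$ and $f$, and $\hat C$ is the strategy \eqref{eq:explicit}.

\begin{assumption}\label{ass:large}
\begin{enumerate}
\item[(i)] $F$ is continuous on $[0,\infty)\times\mathbb R$. There is a positive random variable $\bar Z$ with $\E[\bar Z^2]<\infty$ such that $1-F(z,y)\le\Prob[\bar Z>z]$ for all $z,y$.
\item[(ii)] There is a function $\Lambda\ge1$ of the path of $Y$, with $\E[\Lambda^3]<\infty$, such that for all $t\le T$
\[
\lambda(t,Y_t)\le\Lambda,\qquad\lambda(t,Y_t)\int_0^\infty(1\wedge z)\,dF(z,Y_t)\ge\frac1\Lambda .
\]
\end{enumerate}
\end{assumption}

\begin{Theorem}\label{thm:rates}
Under Assumption~\ref{ass:large} there is a constant $K$ such that, for all large $n$,
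\begin{equation}\label{eq:rates}
\frac1{Kn^2}\le\inf_{\mathcal T_{XL}}J-J(C^*)\le J(\hat C)-J(C^*)\le\frac K{n^2}\,\E\big[\bar Z^2\min\{n,1+\bar Z\}\big].
\end{equation}
Hence both differences are $o(1/n)$, and both have exact order $n^{-2}$ if $\E[\bar Z^3]<\infty$.

Suppose in addition that
\begin{equation}\label{eq:pareto}
c_1z^{-\kappa}\le1-F(z,y)\le c_2z^{-\kappa}\qquad\forall z\ge1,\ y\in\mathbb R,
\end{equation}
with $c_1,c_2>0$ and $2<\kappa\le3$. Then both differences have exact order $n^{1-\kappa}$ if $\kappa<3$, and $n^{-2}\log n$ if $\kappa=3$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The third moment appears for a simple reason. A claim of size $z/n$ creates an error of order $z/n$, and it takes about $z$ further claims to absorb it.

We call a treaty a \emph{factor feedback} if $I_k=\iota(T_k,Y_{T_k},z_k)$ for a deterministic function $\iota$, which may depend on $n$. The optimal strategies of \cite{BC} are of this kind. Put
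\[
\mu(t,y)=e^{r(T-t)}\lambda(t,y)\int_0^\infty z\,dF(z,y).
\]

\begin{Proposition}\label{prop:feedback}
Let Assumption~\ref{ass:large} hold. For some $t_0\in(0,T)$, suppose that with positive probability the conditional laws given $Y_{t_0}$ of
\[
\bar S^1=\int_0^{t_0}\mu(t,Y_t)\,dt\qquad\text{and}\qquad\bar S^2=\int_{t_0}^T\mu(t,Y_t)\,dt
\]
are both non-degenerate. Then there is $\delta>0$ such that $J(C)-J(C^*)\ge\delta$ for all large $n$ and all factor feedbacks $C$.
\end{Proposition}
\begin{proof}
Split $S=S^1+S^2$ and $C=C^1+C^2$ at time $t_0$. Given $Y_{t_0}$, the pairs $(S^1,C^1)$ and $(S^2,C^2)$ are independent. Take conditionally independent copies of both, marked by a tilde, and set
\[
\Theta_n=f(S^1+S^2)-f(\tilde S^1+S^2)-f(S^1+\tilde S^2)+f(\tilde S^1+\tilde S^2).
\]
Each of the four combinations has the law of $(S,C)$. The same alternating sum vanishes for the ceded totals and for constants. Hence $\E[\Theta_n^2]\le16\var[C-f(S)]$. By \eqref{eq:lower}, it suffices to show that $\liminf_n\E[\Theta_n^2]>0$.

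Given $Y$, the variable $S^i$ has mean $\bar S^i$ and variance $O(\Lambda/n)$. The parameter $b$ stays in a compact subset of $(0,\infty)$, see Appendix~\ref{app:B}. Along any subsequence on which $b$ converges, $\Theta_n$ thus converges in law to the same alternating sum, formed with $\bar S^1,\bar S^2$, their copies and a strictly convex function. This limit is nonzero whenever both variables differ from their copies, which has positive probability. Fatou's lemma concludes the proof.
\end{proof}

\begin{Example}
The numerical section of \cite{BC} uses a Brownian motion with drift for $Y$, constant income, $\lambda(t,y)=0.1e^{y/2}$, and exponential claims with rate $1+e^y$. Assumption~\ref{ass:large} holds with a standard exponential $\bar Z$ and $\Lambda=40\exp(2\sup_t|Y_t|)$. The function $\mu$ is positive and vanishes as $|y|\to\infty$. Since Brownian motion and the Brownian bridge have full support, Proposition~\ref{prop:feedback} applies. At the exact premium, the strategy of \cite{BC} therefore loses an amount bounded away from zero, while \eqref{eq:explicit} loses an amount of order $n^{-2}$.
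\end{Example}

\appendix
\section{Appendix}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:p}]
Let $\Gamma_k(u)=\E_k[g(u+S-S_k)]$. This function is $\mathcal G_k$-measurable by Remark~\ref{rem:indep}, nondecreasing, and bounded by $e^{\beta u}\E_k[g(S)]$. It satisfies
\begin{equation}\label{eq:Gamma}
\E_{k-1}[\Gamma_k(u+z_k)]=\Gamma_{k-1}(u).
\end{equation}
Let $\mathcal P$ be the class of sequences $(p_k)_{k\ge0}$ of $\mathcal G_k$-measurable random functions which equal $g(u)-a(x)$ on $\{N<k\}$, satisfy \eqref{eq:pbound}, and obey, for all $\delta\ge0$,
\begin{equation}\label{eq:moduli}
\begin{aligned}
p_k(x,u)&\le p_k(x,u+\delta)\le p_k(x,u)+(e^{\beta\delta}-1)\Gamma_k(u),\\
p_k(x,u)&\ge p_k(x+\delta,u)\ge e^{\beta\delta}p_k(x,u)-(e^{\beta\delta}-1)\Gamma_k(u).
\end{aligned}
\end{equation}
Such functions are locally Lipschitz, and $\mathcal P$ is closed under pointwise limits.

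Let $(\mathcal Dp)_{k-1}$ be the right side of the first line of \eqref{eq:dp}. We check that $\mathcal D$ maps $\mathcal P$ into itself. By monotonicity,
\[
-p_k(x,u)^-\le\med\{p_k(x+z_k,u),0,p_k(x,u+z_k)\}\le p_k(x,u)^+ .
\]
So the median is dominated by $\E_k[a(x)+g(u)]$, and \eqref{eq:pbound} is preserved. Remark~\ref{rem:indep} gives the $\mathcal G_{k-1}$-measurability of $(\mathcal Dp)_{k-1}$ and its value on $\{N<k-1\}$.

The map $(s,t)\mapsto\med\{s,0,t\}$ is nondecreasing and positively homogeneous. It changes by at most $h$ when both arguments change by at most $h$. Apply \eqref{eq:moduli} at the points $(x+z_k,u)$ and $(x,u+z_k)$, and bound $\Gamma_k(u)$ by $\Gamma_k(u+z_k)$. Then \eqref{eq:Gamma} shows that $\mathcal Dp$ satisfies \eqref{eq:moduli}.

Define $p_k^0=g(u)-a(x)$ on $\{N<k\}$ and $p_k^0=\E_k[g(u)]$ on $\{N\ge k\}$. By Assumption~\ref{ass:cost}, $p^0\in\mathcal P$, and it is the largest element of $\mathcal P$. The operator $\mathcal D$ is monotone, so the iterates $\mathcal D^jp^0$ decrease to some $p\in\mathcal P$. Dominated convergence gives $\mathcal Dp=p$. If $g$ does not depend on $u$, no iterate does.
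\end{proof}

\section{Appendix}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The letter $K$ denotes constants that may change from line to line. They depend neither on $n$ nor on the strategy. Let $\chi=e^{|r|T}$ and $V_k=S-S_k$. For $k\le N$ we have $Z_k/\chi\le nz_k\le\chi Z_k$.

\emph{Step 1: uniform slopes.} We have $\E[S\mid Y]\le K\Lambda$ and $\var[S\mid Y]\le K\Lambda/n$. Hence $\sup_n\E[S^2]<\infty$. Let $s_b=\eta^{-1}\log(1+1/(4\theta b))$. Then $f_b(s)\le1/(4\theta)$ for $s\le s_b$, and $f_b(s)\le s^2/s_b$ for $s>s_b$. So \eqref{eq:b} gives
\[
\frac1{4\theta}\le b+\frac{\E[S^2]}{s_b}.
\]
Thus $b$ is bounded away from zero, and also $b\le1/(2\theta)$. Choose $s_0$ such that $\Prob[S>s_0]\le1/4$ for all $n$. By \eqref{eq:slope} there is $\varepsilon_0\in(0,1)$, independent of $n$, such that
\begin{equation}\label{eq:slopes}
f'\ge\varepsilon_0\ \text{ on }[0,\infty),\qquad f'\le1-\varepsilon_0\ \text{ on }[0,s_0+\chi].
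\end{equation}

\emph{Step 2: the upper bound.} By \eqref{eq:Dbound}, either $D=0$ or $D\le z_k$ for some $k$ with $\varepsilon_0V_k<z_k$. Since $z_k\min\{\eta z_k^2/2,z_k\}\le z_k^2$, inequality \eqref{eq:upper} gives
\[
J(\hat C)-J(C^*)\le K\,\E\sum_kz_k^2(1+S-z_k)\ind_{\{\varepsilon_0V_k<z_k\}} .
\]
Given $Y$, the claims form a Poisson point process. We use Mecke's formula \cite[Chapter 4]{LP}: for a Poisson process $\xi$ with intensity measure $\nu$ and $h\ge0$,
\[
\E\sum_{x\in\xi}h(x,\xi-\delta_x)=\int\E[h(x,\xi)]\,\nu(dx).
\]
Let $V(t)$ be the accumulated sum of the claims after time $t$. We obtain
\[
J(\hat C)-J(C^*)\le\frac Kn\,\E\int_0^T\Lambda\int_0^\infty z^2\,\E\big[(1+S)\ind_{\{nV(t)<\chi z/\varepsilon_0\}}\mid Y\big]\,dF(z,Y_t)\,dt .
\]
Given $Y$, the variable $S-V(t)$ is independent of $V(t)$, and $V(t)$ is negatively correlated with the indicator. So the inner expectation is at most $K\Lambda\,\Prob[nV(t)<\chi z/\varepsilon_0\mid Y]$.

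For $h>0$, we use the Laplace functional, the bound $1-e^{-y}\ge(1\wedge y)/2$ and Assumption~\ref{ass:large}(ii) to get
\[
\Prob[nV(t)<h\mid Y]\le e\,\E\big[e^{-nV(t)/h}\mid Y\big]\le e\exp\Big(-\frac{n(T-t)}{2\Lambda(1+\chi h)}\Big).
\]
With $h=\chi z/\varepsilon_0$, the resulting integrand increases in $z$. We may therefore replace $F(\cdot,Y_t)$ by the law of $\bar Z$. The time integral of the exponential is at most $K\Lambda n^{-1}\min\{n,1+z\}$. Since $\E[\Lambda^3]<\infty$, the upper bound in \eqref{eq:rates} follows.

Under \eqref{eq:pareto} we can choose $\bar Z$ with $\Prob[\bar Z>z]\le c_2z^{-\kappa}$ for $z\ge1$. The expectation in \eqref{eq:rates} is then $O(n^{3-\kappa})$ if $\kappa<3$, and $O(\log n)$ if $\kappa=3$.

\emph{Step 3: the shape of the error.} Let $C\in\mathcal T_{XL}$ have retentions $d_k$, and let $D=C-f(S)$. By \eqref{eq:lower} it suffices to bound $\var[D]$ from below. Define
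\[
\phi_k(z)=C_{k-1}+(z-d_k)^+-f(S_{k-1}+z)-\E[D].
\]
Both $C-C_k$ and $f(S)-f(S_k)$ lie in $[0,V_k]$. Hence
\begin{equation}\label{eq:phi}
|D-\E[D]|\ge|\phi_k(z_k)|-V_k .
\end{equation}
Let $\mathcal K_k=\mathcal G\vee\sigma(U_j:j\ne k)$. Then $\phi_k$, $V_k$ and $S_{k-1}$ are $\mathcal K_k$-measurable. On $\{k\le N\}$, the conditional law of $Z_k$ given $\mathcal K_k$ is $F(\cdot,Y_{T_k})$.

Suppose $k\le N$ and $S_{k-1}\le s_0$. By \eqref{eq:slopes}, on $[0,\chi]$ the function $\phi_k$ decreases up to $d_k$ and increases afterwards, with slopes of modulus at least $\varepsilon_0$. This gives the following property.
\begin{quote}
$(*)$ For $h>0$, the values of $Z_k\le n$ for which $n|\phi_k(z_k)|\le h$ lie in two $\mathcal K_k$-measurable intervals of length $2\chi h/\varepsilon_0$.
\end{quote}

\emph{Step 4: the lower bound in \eqref{eq:rates}.} Choose $y_0$ with $\Prob[\sup_t|Y_t|>y_0]\le1/4$. By Assumption~\ref{ass:large}(i), $F$ is uniformly continuous on $[0,\infty)\times[-y_0,y_0]$. So we can fix $h>0$ such that, for $|y|\le y_0$, every interval of length $2\chi h/\varepsilon_0$ has $F(\cdot,y)$-mass at most $1/4$. For large $n$ we also have $\Prob[\bar Z>n]\le1/4$ and $\Prob[N=0]\le1/4$.

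Consider the disjoint events
\[
\Big\{N=k,\ S_{k-1}\le s_0,\ \sup_t|Y_t|\le y_0\Big\}\in\mathcal K_k,\qquad k\ge1 .
\]
Their total probability is at least $1/4$. On the $k$-th event $V_k=0$. By $(*)$ and \eqref{eq:phi}, $n|D-\E[D]|>h$ with conditional probability at least $1/4$ there. Hence $\var[D]\ge h^2/(16n^2)$.

\emph{Step 5: the lower bound under \eqref{eq:pareto}.} Choose $q\ge2$ with $c_2q^{-\kappa}\le c_1/2$, and let $\delta=\varepsilon_0/(4\chi)$. Fix $x\in[1,n/q^5]$. The three ranges
\[
(x,qx],\qquad(q^2x,q^3x],\qquad(q^4x,q^5x]
\]
each have $F(\cdot,y)$-mass at least $x^{-\kappa}/K$, and they are at least $2x$ apart. For $h=2\delta x$, the two intervals in $(*)$ have length $x$. They therefore miss one of the ranges. Thus, on $\{k\le N,\ S_{k-1}\le s_0\}$,
\[
\Prob\big[Z_k>x,\ n|\phi_k(z_k)|>2\delta x\mid\mathcal K_k\big]\ge x^{-\kappa}/K .
\]
Let $\Omega_x$ be the event that some $k\le N$ satisfies
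\[
nV_k\le\delta x,\qquad Z_k>x,\qquad n|\phi_k(z_k)|>2\delta x .
\]
At most one $k$ can do so, because a later claim with $Z_j>x$ would give $nV_k>x/\chi>\delta x$. Hence
\[
\Prob[\Omega_x]\ge\frac{x^{-\kappa}}K\,\E\big[\#\{k\le N:nV_k\le\delta x,\ S_{k-1}\le s_0\}\big].
\]

Let $j=\lceil c_0x\rceil$ for a small constant $c_0>0$. The count is at least $j$ if $S\le s_0$, $N\ge j$ and $nV_{N-j+1}\le\delta x$. The first condition fails with probability at most $1/4$. So does the second, for small $c_0$ and large $n$, because $x\le n$ and $N/n$ converges in law to $\int_0^T\lambda(t,Y_t)\,dt>0$. The third involves $j-1<c_0x$ claims. By Markov's inequality, the probability that $N\ge j$ and the third condition fails is at most $c_0\chi\E[\bar Z]/\delta$. This is at most $1/4$ for small $c_0$. Therefore $\Prob[\Omega_x]\ge x^{1-\kappa}/K$.

On $\Omega_x$ we have $n|D-\E[D]|>\delta x$, by \eqref{eq:phi}. Let $x$ run over the powers of $2$ in $[1,n/q^5]$. A sum of distinct powers of $4$ is at most twice its largest term, so
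\[
n^2\var[D]\ge\delta^2\,\E\Big[\max_xx^2\ind_{\Omega_x}\Big]\ge\frac{\delta^2}2\sum_xx^2\,\Prob[\Omega_x]\ge\frac1K\sum_xx^{3-\kappa}.
\]
The last sum has order $n^{3-\kappa}$ if $\kappa<3$, and $\log n$ if $\kappa=3$. This matches Step 2.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGMP} Acciaio, B., Garcia Flores, B., Marini, A. and Pammer, G. (2026). Dynamic reinsurance via martingale transport. arXiv:2601.10375.
\bibitem{Arrow} Arrow, K.~J. (1963). Uncertainty and the welfare economics of medical care. \emph{American Economic Review} 53, 941--973.
\bibitem{BDS} Bernis, G., Di Girolami, C. and Scotti, S. (2025). The design of optimal re-insurance contracts when losses are clustered. arXiv:2508.02624.
\bibitem{BC} Brachetta, M. and Ceci, C. (2019). Optimal excess-of-loss reinsurance for stochastic factor risk models. \emph{Risks} 7, 48. Equation and appendix numbers refer to arXiv:1904.05422.
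\bibitem{CG} Centeno, M.~L. and Guerra, M. (2010). The optimal reinsurance strategy: the individual claim case. \emph{Insurance: Mathematics and Economics} 46, 450--460.
\bibitem{DG} Deprez, O. and Gerber, H.~U. (1985). On convex principles of premium calculation. \emph{Insurance: Mathematics and Economics} 4, 179--189.
\bibitem{FZ} Federgruen, A. and Zipkin, P. (1986). An inventory model with limited production capacity and uncertain demands, I and II. \emph{Mathematics of Operations Research} 11, 193--215.
\bibitem{GC} Guerra, M. and Centeno, M.~L. (2010). Optimal reinsurance for variance related premium calculation principles. \emph{ASTIN Bulletin} 40, 97--121.
\bibitem{HT} Hipp, C. and Taksar, M. (2010). Optimal non-proportional reinsurance control. \emph{Insurance: Mathematics and Economics} 47, 246--254.
\bibitem{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
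\bibitem{LLY17} Li, D., Li, D. and Young, V.~R. (2017). Optimality of excess-loss reinsurance under a mean-variance criterion. arXiv:1703.01984.
\bibitem{LLY20} Liang, X., Liang, Z. and Young, V.~R. (2020). Optimal reinsurance under the mean-variance premium principle to minimize the probability of ruin. arXiv:2007.02547.
\bibitem{SBD} Sager, S., Bock, H.~G. and Diehl, M. (2012). The integer approximation error in mixed-integer optimal control. \emph{Mathematical Programming} 133, 1--23.
\bibitem{VB} Vera, A. and Banerjee, S. (2021). The Bayesian prophet: a low-regret framework for online decision making. \emph{Management Science} 67, 1368--1391.
\end{thebibliography}

\end{document}
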